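# On the price of looking backward: adaptive proximal gradient methods without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linesearch-free methods such as adaPG keep every step and choose the next stepsize from past information. On convex problems they match the rate of backtracking. This paper determines what they lose without convexity. AdaPG diverges on a coercive function with Lipschitz gradient, and so does every gradient-only rule whose stepsizes grow as quickly. Even with function values, logarithmic recovery from a small stepsize raises the complexity of finding an $\varepsilon$-stationary point from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, up to logarithms. This is one end of a trade-off that binds all stepsize rules. We attain it with a one-parameter family of methods for weakly convex, locally smooth composite problems, which uses neither modulus. At the other end, the family has the optimal complexity $O(L\Delta/\varepsilon^2)$ plus a lower-order term, however small the initial stepsize. A randomized variant achieves this without function values, which no deterministic rule can do.

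## 1 Introduction

Consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{P}$$
with $f$ differentiable and $g$ convex, and the proximal gradient iteration
$$x^{k+1}=\operatorname{prox}_{\gamma_{k+1}g}\big(x^k-\gamma_{k+1}\nabla f(x^k)\big).\tag{1}$$

Building on [11, 10, 12], Latafat, Themelis and Patrinos [9] introduced the stepsize family adaPG$^{q,r}$. In their terminology, a linesearch looks *forward*, since it tests a step before accepting it, whereas adaPG looks *backward*. For convex $f$ with locally Lipschitz gradient they prove convergence at rate $O(1/k)$. They also show that a small initial stepsize $\gamma_0$ is corrected within $O(\log\frac1{\gamma_0L})$ iterations, where $L$ is a local Lipschitz modulus. The convex theory now includes Hölder gradients [13], larger steps [14] and acceleration by stepsizes [20]. The nonconvex case was raised in [11] and is the first open direction listed in [9].

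Several linesearch-free methods are known to converge on nonconvex problems with globally Lipschitz gradient [16, 8, 17, 18]. They use decreasing stepsizes or limit their total growth. Stationarity under weak convexity is established in [7], which leaves rates and adaptation to an unknown modulus open. Divergence examples for particular methods under local smoothness appear in [15]. To our knowledge, it has remained open whether *any* backward-looking rule can match backtracking. We show that none can, and we determine the gap.

A **rule** selects $\gamma_{k+1}\ge0$ in (1) as a measurable function of a random seed and of the points, values and gradients seen up to $x^k$. It is **gradient-only** if it ignores the values. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $g=0$, $x^0=0$ and given $L,\Delta,\varepsilon>0$, we associate two numbers with a rule.

- The **complexity** $\mathcal T$ is the supremum of $\mathbb E\min\{k:\|\nabla f(x^k)\|\le\varepsilon\}$ over all $n$ and all $L$-smooth $f$ with $f(0)-\inf f\le\Delta$.
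- The **travel time** $\tau$ is the supremum over $n$ of the expected number of steps needed to decrease the linear function $-2\varepsilon x_1$ by $\Delta/2$. It measures how fast stepsizes grow in the absence of curvature.

Throughout,
$$N:=\frac{L\Delta}{\varepsilon^2}\qquad\text{and}\qquad N_0:=\frac{\Delta}{\gamma_0\varepsilon^2}.$$
For $\gamma_0\le1/L$, backtracking from a doubled trial stepsize has travel time $O(\log N_0)$ and needs $O(N+\log N_0)$ evaluations. AdaPG has the same travel time.

Our method uses the curvature estimates
$$L_k:=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}{\|x^k-x^{k-1}\|},\qquad \Lambda_k:=2\,\frac{f(x^k)-f(x^{k-1})-\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle}{\|x^k-x^{k-1}\|^2},$$
with $0/0=0$. It maintains a radius $r_k$, which may grow only when the best cost so far improves. We write $\partial\varphi=\nabla f+\partial g$.

> **RadPG$^p$.** Fix $p\in[0,1]$, $\gamma_0>0$, $x^0$ and $s^0\in\partial\varphi(x^0)$. Set $r_0=\gamma_0\|s^0\|$. For $k=0,1,\dots$, while $s^k\neq0$:
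>
> 1. Take the step (1) with $\gamma_{k+1}=r_k/\|s^k\|$, and set
> $$s^{k+1}=\frac{x^k-x^{k+1}}{\gamma_{k+1}}+\nabla f(x^{k+1})-\nabla f(x^k)\in\partial\varphi(x^{k+1}).$$
> 2. Set $\delta_k=\|x^{k+1}-x^k\|^2/\gamma_{k+1}$ and $c_k=\min\big\{\delta_k,\ [\min_{j\le k}\varphi(x^j)-\varphi(x^{k+1})]_+\big\}$.
> 3. Call step $k$ *good* if $\gamma_{k+1}\max\{L_{k+1},\Lambda_{k+1}\}\le\frac12$, and *bad* otherwise. Set
> $$r_{k+1}^2=\begin{cases}r_k^2+\frac14\min\{\gamma_{k+1},\,\gamma_0^{1-p}\gamma_{k+1}^p\}\,c_k&\text{if the step is good,}\\ r_k^2/4&\text{if it is bad.}\end{cases}$$

Bad steps are kept. Below, $\lesssim$ hides a constant depending at most on $p$, and
$$\beta:=\frac{1-p}{2-p}\in[0,\tfrac12].$$

**Theorem 1.1.** *Let $N\ge8$.*

1. *Every rule satisfies*
$$\mathcal T\gtrsim N+\tau+\frac{N^2}{\tau^2}.$$
*Deterministic gradient-only rules also satisfy $\mathcal T\gtrsim N^2/\tau$.*
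2. *If $\gamma_0\le1/L$, then RadPG$^p$, which uses none of $L,\Delta,\varepsilon$, satisfies*
$$\tau\lesssim N_0^\beta+\log N_0,\qquad \mathcal T\lesssim N+N_0^\beta+\log N_0+\frac{N^2}{N_0^{2\beta}}.$$

The bounds match up to constants for $p<1$, and up to a factor $\log^2N_0$ for $p=1$. The two endpoints have the following meaning.

- **$p=1$.** Take $L=\Delta=\gamma_0=1$. Every rule with the travel time of adaPG needs $\Omega(\varepsilon^{-4}/\log^2\frac1\varepsilon)$ iterations. RadPG$^1$ needs $O(\varepsilon^{-4})$. On convex problems it retains the guarantees of [9, Thm. 1.1], with different constants.
- **$p=0$.** RadPG$^0$ needs $O\big(L\Delta/\varepsilon^2+\sqrt{\Delta/\gamma_0}/\varepsilon\big)$ iterations. The first term is optimal and independent of $\gamma_0$. The second is unavoidable for any rule that is optimal when $\gamma_0=1/L$.

| Method | Complexity with geometric stepsize growth, $\gamma_0=1/L$ | Complexity for $\gamma_0\le1/L$, subject to optimality at $\gamma_0=1/L$ |
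|---|---|---|
| Deterministic gradient-only rules | may diverge | $\Theta(N_0)$ |
| Randomized gradient-only rules | may diverge | $\Theta(N+\sqrt{N_0})$ |
| Rules with function values | $N^2$ up to logarithms | $\Theta(N+\sqrt{N_0})$ |
| Backtracking | $O(N)$ | $O(N+\log N_0)$ |

**Table 1.** Best guarantees on nonconvex $L$-smooth functions. The entry $\Theta(N_0)$ is attained by the constant stepsize $\gamma_0$, so adaptation brings no worst-case gain in that row.

Section 2 proves the lower bounds. Section 3 analyzes RadPG$^p$ under weak convexity and local smoothness. Section 4 replaces function values by a random scaling of the stepsize.

## 2 Limits of backward-looking stepsizes

In this section $g=0$ and $x^0=0$. The one-dimensional examples hide an increase of $f$ between iterates. Related constructions appear in [15], and in [4] to separate oracle models on the line.

Call a run on $f:\mathbb R\to\mathbb R$ *stuck* if $f'(x^k)=-1$ for all $k$.

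**Theorem 2.1 (failure of convergence).** *Fix a rule, and let $t_k=\gamma_1+\dots+\gamma_k$ be its iterates on $t\mapsto-t$.*

1. *For every $\eta\in(0,1)$ there is a coercive $C^\infty$ function on which the run is stuck with probability at least $1-\eta$.*
2. *Suppose the rule is deterministic and gradient-only, and $\liminf t_k/k>4/L$. Then there is a coercive $L$-smooth $f$ on which the run is stuck and $f(x^k)\to\infty$.*
3. *Suppose the rule is gradient-only and, for some $\eta>0$, with positive probability $t_k\ge k^{2+\eta}$ for all large $k$. Then, for every $L>0$, there is a coercive $L$-smooth $f$ on which, with positive probability, the run is stuck and $f(x^k)\to\infty$.*

*Proof.* *1.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We choose widths $w_j\in(0,1)$ inductively and set
$$f_j(t)=-t+2\sum_{i=1}^j\chi\big((t-i)/w_i\big).$$
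Let $X_j$ be the first iterate exceeding $j$ in the run on $f_{j-1}$, with $X_j=\infty$ if there is none. Since $X_j>j$, we can choose $w_j$ with $\mathbb P(X_j<j+w_j)\le\eta2^{-j}$.

The limit $f=\lim f_j$ is smooth and coercive. It agrees with $f_{j-1}$ on $(-\infty,j]$, so $X_j$ is also the first iterate exceeding $j$ in the run on $f$. Until that run enters an interval $(j,j+w_j)$, it sees derivative $-1$ and is nondecreasing. Its first entry must therefore be some $X_j$, which has probability at most $\eta$.

*2.* Put $f(0)=0$, $f'(t)=-1$ for $t\le0$, and $f'(t)=-1+L\operatorname{dist}(t,\{t_k\}_k)$ for $t\ge0$. This function is $L$-smooth, and the rule reproduces $(t_k)$ on it. Moreover,
$$f(t_k)=-t_k+\frac L4\sum_{j\le k}\gamma_j^2\ge t_k\Big(\frac{Lt_k}{4k}-1\Big)\to\infty.$$
Coercivity follows because $f\ge f(t_k)-1/L$ on $[t_k,t_{k+1}]$.

*3.* Choose $k_0\geq1$ such that the event $A=\{t_k\ge k^{2+\eta}\ \forall k\ge k_0\}$ has positive probability. For $j\ge j_0$, let $I_j$ be an open interval of length $w_j=4\sqrt{2^j/L}$. Its left endpoint is uniform in $[2^j,\frac322^j]$ and independent of the run. For $j_0$ large, $I_j\subset[2^j,2^{j+1}]$.

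Given a run in $A$, the probability that it meets some $I_j$ is at most
$$\sum_{j\ge j_0}\big(k_0+2^{(j+1)/(2+\eta)}\big)\frac{w_j}{2^{j-1}},$$
which is below $\frac12$ for $j_0$ large. By Fubini's theorem there are fixed intervals such that, with positive probability, $A$ occurs and the run avoids all of them.

Set $f(0)=0$ and $f'(t)=-1+L\operatorname{dist}(t,\mathbb R\setminus\bigcup_jI_j)$. The bump on $I_j$ has area $2^{j+2}$, so $f\ge2^{j+2}-2^{j_0+2}$ on $[2^{j+1},2^{j+2}]$. Thus $f$ is coercive, and on the event above the rule reproduces $t_k\to\infty$. ∎

**Corollary 2.2.** *For all $\gamma_0,L>0$ and all admissible $q,r$, there is a coercive $L$-smooth $f:\mathbb R\to\mathbb R$ on which adaPG$^{q,r}$ produces $f(x^k)\to\infty$. The same holds for the time-varying framework [9, Alg. 1], with parameters prescribed or computed from gradients.*

*Proof.* On a linear function both curvature estimates of [9] vanish. The second term of their update is then infinite, and their parameter $q_k\le q_{\max}$ cannot increase. The ratios $\rho_k=\gamma_k/\gamma_{k-1}$ therefore satisfy $\rho_0=1$ and $\rho_{k+1}^2\ge\rho_k+1/q_{\max}$. The stepsizes grow geometrically, and Theorem 2.1(2) applies. ∎

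For the quantitative bounds we use the chain function of Carmon, Duchi, Hinder and Sidford [2], with the constants of [1, Lem. 2].

**Fact 2.3.** *For every integer $M\ge1$ there is a $152$-smooth $F_M:\mathbb R^M\to\mathbb R$ such that:*

- *$|F_M|\le12M$ and $\|\nabla F_M\|_\infty\le23$;*
- *if $z_j=0$ for all $j>i$, then $\partial_jF_M(z)=0$ for all $j>i+1$;*
- *$\|\nabla F_M(z)\|>1$ whenever $z_M=0$.*

The two-sided bound holds because $F_M$ is a sum of $M$ terms of magnitude at most $e\sqrt{2\pi e}<12$.

A rule with a short travel time must take long steps. A step of length $h$ can land on a plateau of height proportional to $Lh^2$, and we place the chain on that plateau.

*Proof of Theorem 1.1(1).* Write $x=(t,z)$ with $t=x_1$, and put $D=\Delta/(4\varepsilon)$. On the linear function $-2\varepsilon t$, let $K$ be the first index with $t_K\ge D$. Then $\tau=\sup_n\mathbb EK$.

*The bound $\mathcal T\ge\tau$.* Define the **ramp** as the convex function of $t$ that equals $-2\varepsilon t$ up to $D$, and whose derivative then increases linearly to zero on $[D,3D]$ and stays there. Its initial gap is $\Delta$, and its Lipschitz modulus is $4\varepsilon^2/\Delta\le L$. On the ramp the rule needs at least $K$ steps. Hence $\mathcal T\ge\tau\ge1$, and we may assume $\tau<\infty$.

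*The bound $\mathcal T\gtrsim N$.* This is the argument of [2]. With $\kappa=400$ and $\ell=\kappa\varepsilon/L$, put
$$C(z)=\varepsilon\ell\big(F_M(z/\ell)+12M\big).$$
Then $0\le C\le24M\varepsilon\ell$ and $\|\nabla C\|\le23\varepsilon\sqrt M$, and $C$ is $(152L/\kappa)$-smooth. Gradient steps from $z=0$ activate at most one coordinate at a time, so at least $M$ of them are needed to reach $\|\nabla C\|\le\varepsilon$. Take $M=\lfloor N/(24\kappa)\rfloor$, and use $\mathcal T\ge1$ if $M=0$.

*The bound $\mathcal T\gtrsim N^2/\tau^2$.* Now take
$$h=\frac D{4\tau},\qquad M=\Big\lfloor\Big(\frac{Lh}{\kappa\varepsilon}\Big)^2\Big\rfloor=\Big\lfloor\Big(\frac N{16\kappa\tau}\Big)^2\Big\rfloor.$$
Again we may assume $M\ge1$. Run the rule on the linear function in dimension $M+1$, and draw $w$ independently and uniformly in $(0,D/2)$. The probability that one of $t_1,\dots,t_K$ lies in $(w,w+h)$ is at most $\tau h/(D/2)=\frac12$. We can therefore fix $w$ such that, with probability at least $\frac12$, the first iterate with $t>w$ has $t\ge w+h$.

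Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ and $1$, and write $\chi_w(t)=\chi((t-w)/h)$. Define
$$f(t,z)=-2\varepsilon\int_0^t\big(1-\chi_w(u)\big)\,du+\chi_w(t)\,C(z).$$
Then $f(0)=0$ and $f\ge-2\varepsilon(w+h)\ge-\Delta$. Since $|\chi'|\le\frac32$ and $|\chi''|\le6$, a Lipschitz modulus of $\nabla f$ is
$$\frac{3\varepsilon}h+\frac{144M\varepsilon\ell}{h^2}+\frac{69\varepsilon\sqrt M}h+\frac{152L}\kappa\le\frac{368L}\kappa\le L.$$

For $t\le w$, $f$ is the linear function. With probability at least $\frac12$, the run therefore jumps from this region to a point with $t\ge w+h$ and $z=0$. From then on $\nabla f=(0,\nabla C(z))$, so $t$ stays fixed and $M$ further steps are needed. Thus $\mathcal T\ge M/2$.

*Deterministic gradient-only rules.* Take $n=1$ and $J=\lfloor N^2/(1024\tau)\rfloor$. Define $f(0)=0$, $f'(t)=-2\varepsilon$ for $t\le0$, and
$$f'(t)=-2\varepsilon+L\operatorname{dist}(t,\{t_0,\dots,t_J\})\qquad\text{for }t\ge0.$$
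The rule reproduces $t_0,\dots,t_J$, so it needs more than $J$ steps. It remains to check that $\inf f\ge-\Delta$.

Let $k\le J$. If $t_k<D$, then $f(t_k)\ge-\Delta/2$. Otherwise $k\ge K$, and with $d_j=t_{j+1}-t_j$,
$$f(t_k)=\sum_{j<k}\Big(\frac{Ld_j^2}4-2\varepsilon d_j\Big)\ge\sum_{j<k}\Big(\frac{Ld_j^2}8-\frac{8\varepsilon^2}L\Big)\ge\frac{LD^2}{8\tau}-\frac{8\varepsilon^2J}L\ge0.$$
Between consecutive iterates, and beyond $t_J$, the function drops by at most $4\varepsilon^2/L\le\Delta/2$. ∎

**Remark 2.4.** Theorems 2.1 and 1.1(1) use only two properties of (1). The first coordinate does not decrease while all observed derivatives in that coordinate are nonpositive. Also, a coordinate stays at zero while all observed derivatives in it vanish. The results therefore extend to heavy-ball and Nesterov momentum, and to coordinatewise stepsizes.

## 3 A class of adaptive methods for weakly convex problems

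By Theorem 2.1(1), local smoothness and coercivity do not suffice for any rule. We add a lower curvature bound, whose value need not be known.

**Assumption 3.1 (requirements for problem (P)).**

- **A1** $f:\mathbb R^n\to\mathbb R$ has locally Lipschitz gradient, and $f+\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$.
- **A2** $g$ is proper, lower semicontinuous and convex.
- **A3** $\Delta:=\varphi(x^0)-\inf\varphi$ is finite.

This covers the setting of [9], all globally smooth $f$, and quartic losses such as that of phase retrieval. A pair $(x^0,s^0)$ is available from one preliminary proximal step.

In the next two lemmas, $x,s,r,\gamma$ stand for $x^k,s^k,r_k,\gamma_{k+1}$. The symbol $+$ marks the next index, and $d=\|x^+-x\|$.

**Lemma 3.2 (one step).** *Let $u\in\operatorname{dom}\varphi$ and $R=\|x-u\|$. Every step satisfies $d\le r$, $\|s^+\|\le(1+\gamma L_+)d/\gamma$, and*
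$$\|x^+-u\|^2\le R^2+r^2-2\gamma\big(\varphi(x)-\varphi(u)-\tfrac\sigma2R^2\big).\tag2$$
*A good step also satisfies $\|s^+\|\le\frac32d/\gamma$, $\varphi(x^+)\le\varphi(x)-\frac34d^2/\gamma$, and*
$$\|x^+-u\|^2\le R^2-\tfrac12d^2-2\gamma\big(\varphi(x^+)-\varphi(u)-\tfrac\sigma2R^2\big).\tag3$$

*Proof.* Let $\psi=g+f(x)+\langle\nabla f(x),\cdot-x\rangle$. Then $x^+=\operatorname{prox}_{\gamma\psi}(x)$, so
$$\|x^+-u\|^2\le R^2-d^2-2\gamma\big(\psi(x^+)-\psi(u)\big).$$
Weak convexity gives $\psi(u)\le\varphi(u)+\frac\sigma2R^2$. Since $s\in\partial\psi(x)$, we have $\psi(x^+)\ge\varphi(x)-\|s\|d$. Together with $2rd-d^2\le r^2$, this proves (2).

Taking $u=x$ gives $d^2/\gamma\le\varphi(x)-\psi(x^+)\le\|s\|d$, whence $d\le r$. For a good step, $\psi(x^+)=\varphi(x^+)-\frac12\Lambda_+d^2\ge\varphi(x^+)-d^2/(4\gamma)$. This yields the decrease and (3). The bounds on $s^+$ follow from its definition. ∎

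A bad step may increase $\varphi$ by an amount that $\sigma$ does not control. We therefore measure progress with
$$E_\lambda(x):=\min_u\big\{\varphi(u)+\sigma\|x-u\|^2+\lambda\|x-u\|\big\},\qquad\lambda\ge0,\quad\sigma+\lambda>0.$$
The minimum is attained, and $\inf\varphi\le E_\lambda\le\varphi$. For $\lambda=0$ this is the Moreau envelope, used as a potential for weakly convex problems by Davis and Drusvyatskiy [6]. The linear term lets us bound the residuals of the iterates themselves.

**Lemma 3.3 (main inequality).**

1. *Every step satisfies $E_\lambda(x^+)\le E_\lambda(x)+\sigma r^2+\lambda r$.*
2. *A good step with $d>\gamma\lambda$ satisfies $E_\lambda(x^+)\le E_\lambda(x)-\frac12\gamma\lambda^2$.*
3. *If $\sigma>0$, then $E_\lambda(x)\ge\varphi(x)-\|s\|^2/(2\sigma)$.*

*Proof.* Let $u$ attain $E_\lambda(x)$, and put $R=\|x-u\|$ and $R_+=\|x^+-u\|$.

Since $\varphi(x)\ge E_\lambda(x)\ge\varphi(u)+\sigma R^2$, inequality (2) gives $R_+^2\le R^2+r^2$. This proves the first claim.

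The second claim is immediate if $\varphi(x^+)\le E_\lambda(x)-\frac12\gamma\lambda^2$. Otherwise (3) gives $R_+^2\le(R-\gamma\lambda)^2$. If $R<\gamma\lambda$, then $d\le R+R_+\le\gamma\lambda$, contrary to the hypothesis. Hence $R_+\le R-\gamma\lambda$, and using $u$ in $E_\lambda(x^+)$ proves the claim.

The third claim follows from $\varphi(u)\ge\varphi(x)-\|s\|R-\frac\sigma2R^2$. ∎

The radius update bounds the total damage done by bad steps.

**Lemma 3.4 (budget).** *If $\|s^k\|>\varepsilon$ for $k\le K$, then the bad steps $k<K$ satisfy*
$$\sum r_k\le2r_0+\frac\Delta{2\varepsilon},\qquad\sum r_k^2\le8r_0^2+\gamma_0\Delta N_0^{1-2\beta}.$$

*Proof.* Let $q\in\{p,1\}$. Since $\gamma_{k+1}\le r_k/\varepsilon$, a good step increases $r_k^2$ by at most $\frac14\gamma_0^{1-q}(r_k/\varepsilon)^qc_k$. By concavity, it increases $r_k^{2-q}$ by at most $\frac14\gamma_0^{1-q}\varepsilon^{-q}c_k$. A bad step removes at least half of $r_k^{2-q}$. Because $\sum c_k\le\Delta$,
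$$\sum_{\rm bad}r_k^{2-q}\le2r_0^{2-q}+\tfrac12(\gamma_0\varepsilon)^{2-q}N_0.$$
The case $q=1$ is the first bound. For the second, take $q=p$ and raise both sides to the power $\frac2{2-p}=2-2\beta\in[1,2]$. ∎

The next two theorems are proved in Appendices A and B.

**Theorem 3.5 (complexity of RadPG$^p$).** *Under Assumption 3.1, suppose that $\|s^k\|>\varepsilon$ for $k\le K$. Let $L>0$, $L\ge\sigma$, be a Lipschitz modulus of $\nabla f$ on an open convex set containing $x^0,\dots,x^K$. Then*
$$K\lesssim\frac{LH}{\varepsilon^2}+N_0^\beta+\log\Big(2+N_0+\frac{\|s^0\|}\varepsilon\Big),$$
*where*
$$H:=\Delta\big(1+\gamma_0\sigma N_0^{1-2\beta}\big)+\gamma_0(1+\gamma_0\sigma)\|s^0\|^2.$$

The factor that inflates $\Delta$ involves only the lower curvature $\sigma$, so it disappears for convex problems.

**Theorem 3.6 (convergence of RadPG$^p$).** *Under Assumption 3.1, suppose that the method does not stop at a stationary point.*

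1. *If $\varphi$ has bounded sublevel sets, then $\liminf\|s^k\|=0$. If also $p=0$, then $(x^k)$ is bounded, $s^k\to0$, and $\min_{k\le K}\|s^k\|=O(1/\sqrt K)$.*
2. *If $f$ is convex and $\varphi$ has a minimizer $x^\star$, then $(x^k)$ converges to a minimizer and*
$$\min_{k\le K}\varphi(x^k)-\min\varphi\le\frac{\|x^0-x^\star\|^2+\frac43r_0^2}{2\sum_{k=1}^K\gamma_k}.$$
*Let $L>0$ be a Lipschitz modulus of $\nabla f$ on an open ball containing the iterates. Then $\gamma_k\ge\frac1{6L}$ for all $k>k_1$, where $k_1\lesssim(\gamma_0L)^{p-1}+\log(2+\frac1{\gamma_0L})$.*

*Proof of Theorem 1.1(2).* For $g=0$ and $L$-smooth $f$ we have $s^k=\nabla f(x^k)$ and $\|s^0\|^2\le2L\Delta$, and we may take $\sigma=L$. Since $\gamma_0L=N/N_0\le1$,
$$LH/\varepsilon^2\le5N+N^2/N_0^{2\beta}.$$
Theorem 3.5 gives the bound on $\mathcal T$. For $\tau$, apply that theorem to the ramp, for which $\sigma=0$, $H\le2\Delta$, and the Lipschitz modulus is $4\varepsilon^2/\Delta$. ∎

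## 4 A randomized method without function values

By Theorem 1.1, a deterministic gradient-only rule that is optimal at $\gamma_0=1/L$ has $\tau\gtrsim N_0$. Randomization removes this obstruction. Sampling a gradient at a random point of a segment to estimate a change in cost is an idea from [19, 5]. Applied along the proximal path, it yields a descent inequality in which the observed estimate $L_k$ replaces the Lipschitz modulus.

**Lemma 4.1 (descent in expectation).** *Let $s\in\partial\varphi(x)$, and take the step (1) from $x$ with $\gamma$ uniform in $(0,\bar\gamma]$. With $\delta=\|x^+-x\|^2/\gamma$,*
$$\mathbb E\,\varphi(x^+)\le\varphi(x)-\mathbb E\big[(1-\bar\gamma L_+)\delta\big].$$

*Proof.* With $\psi$ as in Lemma 3.2, put $x(t)=\operatorname{prox}_{t\psi}(x)$ and $x(0)=x$. Let $\delta(t)$ and $L(t)$ be the corresponding values of $\delta$ and $L_+$. The identity
$$x(t)=\operatorname{prox}_{t'\psi}\big(\tfrac{t'}tx+(1-\tfrac{t'}t)x(t)\big)$$
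and nonexpansiveness give $\|x(t')-x(t)\|\le|t'-t|\,\|x(t)-x\|/t\le|t'-t|\,\|s\|$.

The remainder $b(t)=\varphi(x(t))-\psi(x(t))$ is therefore absolutely continuous, and almost everywhere
$$b'(t)=\langle\nabla f(x(t))-\nabla f(x),x'(t)\rangle\le L(t)\delta(t).$$
As $b(0)=0$, we get $b(\gamma)\le\bar\gamma\,\mathbb E[L_+\delta]$. Add $\psi(x^+)\le\varphi(x)-\delta$ and take expectations. ∎

> **RandPG.** Initialize as in RadPG. At step $k$, set $\bar\gamma_{k+1}=r_k/\|s^k\|$ and draw $\gamma_{k+1}$ uniformly in $(0,\bar\gamma_{k+1}]$. Compute $x^{k+1}$, $s^{k+1}$ and $\delta_k$ as before. Call the step *good* if $\bar\gamma_{k+1}L_{k+1}\le\frac12$. Set $r_{k+1}^2=r_k^2+\gamma_0\delta_k/8$ after a good step, and $r_{k+1}=r_k/2$ otherwise.

**Theorem 4.2.** *Suppose that $f$ is $L$-smooth, A2 and A3 hold, and $\gamma_0\le1/L$. Put $V=\Delta+2\gamma_0\|s^0\|^2$. The first index $T$ at which RandPG has $\|s^T\|\le\varepsilon$ satisfies*
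$$\mathbb ET\lesssim\frac{LV}{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac V{\gamma_0}}.$$

The proof is in Appendix C. For $g=0$ we have $V\le5\Delta$, so the bound is $O(N+\sqrt{N_0})$, as in Table 1. On a linear function the stepsizes of RandPG grow linearly on average. Theorem 2.1(3) shows that no higher power of $k$ is safe without function values.

## 5 Conclusions

Without convexity, a method that keeps every step cannot combine the optimal complexity of backtracking with its fast stepsize growth. The trade-off is $\mathcal T\gtrsim N+\tau+N^2/\tau^2$, and RadPG$^p$ attains it. This is a price of adaptivity in the spirit of [3], but it arises with exact gradients, from never returning to an earlier point.

A logarithmic gap remains at $p=1$. Tightness is proved for $\sigma=L$ and unrestricted dimension, so the optimal bounds for $\sigma\ll L$ or fixed dimension are open. The analysis of RandPG requires global smoothness and $\gamma_0\le1/L$. We do not know whether its bound extends to Assumption 3.1.

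## Appendix A. Proof of Theorem 3.5

We use four facts about a single step.

- **(F1)** A step with $\gamma\le\frac1{2L}$ is good, since $L_+,\Lambda_+\le L$.
- **(F2)** After a bad step, $\gamma_+\ge\frac1{6L}$. Indeed, $\|s\|<2Lr$ by (F1), so $\|s^+\|\le\|s\|+Lr\le3Lr$.
- **(F3)** After a good step, $\gamma_+\ge\frac23\gamma$, by Lemma 3.2.
- **(F4)** If $\gamma\le1/L$, then $\|s^+\|\le(1+\gamma\sigma)d/\gamma$.

For (F4), note that mollifications of $f$ have Hessian spectrum in $[-\sigma,L]$ near the segment $[x,x^+]$. Hence $\mathrm{id}-\gamma\nabla f$ is $(1+\gamma\sigma)$-Lipschitz on that segment. The difference of its values at $x$ and $x^+$ is $\gamma s^+$.

Call step $k$ *short* if $\gamma_{k+1}<\frac1{6L}$. A *block* is a sequence $a,\dots,b-1$ of consecutive short steps preceded by a step that is not short. By (F2) and (F3), $\|s^a\|\le9Lr_a$. The block is *steep* if $\|s^k\|>3\|s^a\|$ for one of its steps $k$. The radius is nondecreasing within a block, so all stepsizes in a block that is not steep are at least $\frac1{27L}$.

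**Lemma A.1.** *For a steep block, $A:=\varphi(x^a)-\varphi(x^b)$ satisfies*
$$\max_{a\le k<b}\|s^k\|^2\le\|s^a\|^2+4\sigma A,\qquad E_\lambda(x^a)-E_\lambda(x^b)\ge\tfrac34A,\qquad A\ge\tfrac12(b-a)Lr_a^2.$$

*Proof.* By (F4), $\gamma\sigma\le1$ and Lemma 3.2, a short step satisfies
$$\|s^+\|^2\le\|s\|^2+3\sigma d^2/\gamma\le\|s\|^2+4\sigma\big(\varphi(x)-\varphi(x^+)\big).$$
Summation gives the first inequality. Steepness then implies $\sigma>0$ and $\|s^a\|^2/(2\sigma)\le A/4$. The second inequality follows from Lemma 3.3(3) and $E_\lambda(x^b)\le\varphi(x^b)$.

By Lemma 3.2, step $k$ of the block decreases $\varphi$ by at least
$$\frac{r_k\|s^{k+1}\|^2}{3\|s^k\|}\ge\frac{r_a}3\big(2\|s^{k+1}\|-\|s^k\|\big).$$
Sum over $a\le k\le b-2$, using $\|s^k\|>6Lr_a$ for $a\le k<b$ and $\|s^a\|\le9Lr_a$. This gives $A\ge Lr_a^2\,(2(b-a)-3)$. The last claim follows because a steep block has $b-a\ge2$. ∎

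Let $k_1$ be the first $k<K$ with $\gamma_{k+1}>\frac1{2L}$, or $k_1=K$ if there is none. We count the steps $k<K$ in three groups.

*Steps before $k_1$.* These are good and decrease $\varphi$, so $c_k\ge\frac34\delta_k$. The sequence $y_k=r_k/(\gamma_0\varepsilon)$ is nondecreasing and at least $1$. Call a step *full* if its length is at least $r_k/3$.

A full step multiplies $\|s^k\|$ by at most $\frac32$, and any other step at least halves it. The number of other steps therefore exceeds that of full steps by at most $\log_2(\|s^0\|/\varepsilon)$.

Since $\gamma_{k+1}\le\gamma_0y_k$, a full step satisfies
$$c_k\ge\frac{r_k^2}{12\gamma_{k+1}}\ge\frac{\gamma_0\varepsilon^2y_k}{12},\qquad y_{k+1}^2\ge y_k^2+\frac{y_k^{1+p}}{48}.$$
Put $Y=(1+N_0)^{1-\beta}$. As $\sum c_k\le\Delta$, at most $12N_0/Y$ full steps have $y_k\ge Y$. At most $1+144\cdot2^{j(1-p)}$ have $y_k\in[2^j,2^{j+1})$. Summing over $2^j<Y$ and using $Y^{1-p}=(1+N_0)^\beta$, we obtain
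$$k_1\lesssim N_0^\beta+\log\big(2+N_0+\|s^0\|/\varepsilon\big).$$

*Bad steps.* Each has $r_k>\frac\varepsilon{2L}$ by (F1). By Lemma 3.4 and $\varepsilon r_0\le\gamma_0\|s^0\|^2$, there are $O(LH/\varepsilon^2)$ of them. Since only bad steps reduce the radius, we also have $r_k\ge\frac\varepsilon{4L}$ for $k_1\le k<K$.

*Good steps from $k_1$ on.* Take $\lambda=2\varepsilon/3$. Every good step $k<K$ has $d/\gamma\ge\frac23\|s^{k+1}\|>\lambda$, and so decreases $E_\lambda$. By Lemmas 3.3 and 3.4, the sum of these decreases is at most
$$\Delta+\sum_{\rm bad}(\sigma r_k^2+\lambda r_k)\le8H.\tag4$$

Divide the short steps after $k_1$ into maximal blocks. A good step outside the steep blocks has $\gamma\ge\frac1{27L}$, so it decreases $E_\lambda$ by at least $\lambda^2/(54L)$. By Lemma A.1, a steep block decreases $E_\lambda$ by at least $3\varepsilon^2/(128L)$ per step. By (4), this group also has $O(LH/\varepsilon^2)$ steps. ∎

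## Appendix B. Proof of Theorem 3.6

*1.* If $\varphi$ has bounded sublevel sets, so does $E_\lambda$. Fix $\varepsilon>0$ and $\lambda=2\varepsilon/3$. The derivation of (4) does not use $L$. It gives $E_\lambda(x^k)\le\varphi(x^0)+8H$ as long as all residuals exceed $\varepsilon$. Thus $L$ in Theorem 3.5 can be chosen independently of $K$, and some residual is at most $\varepsilon$. No residual is zero, so $\liminf\|s^k\|=0$.

Let $p=0$, and enlarge $\sigma$ if necessary so that $\sigma>0$. The second bound of Lemma 3.4 is now independent of $\varepsilon$. By Lemma 3.3 the increases of $E_0(x^k)$ are summable, so this sequence converges and $(x^k)$ is bounded. Theorem 3.5 then applies with one $L$ for all $\varepsilon$, which gives the rate. The increases of $r_k^2$ sum to at most $\gamma_0\Delta/4$, so $r_k$ also converges.

Suppose there are finitely many bad steps. Then $r_k$ is bounded away from zero and $\delta_k\to0$. Eventually $\|s^{k+1}\|^2\le\frac94\delta_k\|s^k\|/r_k$, and hence $\|s^{k+1}\|\le\frac12\|s^k\|+o(1)$. Thus $s^k\to0$.

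Otherwise $r_k\to0$ and all blocks are finite. Outside steep blocks, eventually $\|s^k\|\le27Lr_k\to0$. For steep blocks, the convergence of $E_0(x^k)$ and Lemma A.1 give $A\to0$. The first inequality of that lemma then shows that their residuals vanish too.

*2.* Take $\sigma=0$, and put $P_k=\varphi(x^k)-\min\varphi$ and $U_k=\|x^k-x^\star\|^2+\frac43r_k^2$. A good step increases $r_k^2$ by at most $d^2/4$. Hence (2) and (3) give
$$U_{k+1}\le\begin{cases}U_k-2\gamma_{k+1}P_k&\text{for a bad step,}\\ U_k-2\gamma_{k+1}P_{k+1}-\frac16\|x^{k+1}-x^k\|^2&\text{for a good step.}\end{cases}\tag5$$
This proves boundedness and the cost estimate.

If $\gamma\le\frac1{2L}$, then (F4) gives $\gamma_+\ge\gamma r_+/d\ge\gamma$. With (F2) and (F3), this shows that stepsizes stay at least $\frac1{6L}$ once one of them has exceeded $\frac1{2L}$. Before that time, $c_k\ge\frac34\delta_k$ and $\gamma\ge\gamma_0$, so
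$$\gamma_+^2\ge\gamma^2\big(1+\tfrac3{16}(\gamma_0/\gamma)^{1-p}\big).$$
The dyadic count of Appendix A, applied to $\gamma/\gamma_0$, gives the bound on $k_1$.

It follows that $\sum\gamma_k=\infty$. By (5), $\liminf P_k=0$, so there is an optimal cluster point. Again by (5), the increases of $r_k^2$ are summable. Thus both $r_k$ and $U_k$ converge, and so does $\|x^k-x^\star\|$ for every minimizer $x^\star$. Choosing the optimal cluster point as $x^\star$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.2

We may assume $\|s^0\|>\varepsilon$. Put $V_k=\varphi(x^k)-\inf\varphi+2Lr_k^2$, so that $V_0\le V$. Let $Z_k=\delta_k/4$ for a good step and $Z_k=Lr_k^2/2$ for a bad one.

By Lemma 4.1, the conditional expectation of $V_{k+1}-V_k$ is at most that of
$$-(1-\bar\gamma_{k+1}L_{k+1})\delta_k+2L(r_{k+1}^2-r_k^2).$$
This expression is at most $-Z_k$. For a good step we use $\gamma_0L\le1$, and for a bad one $\bar\gamma_{k+1}\delta_k\le r_k^2$.

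Fix an integer $\bar K\ge1$, and put $K=\min\{T,\bar K\}$ and $Z=\sum_{k<K}Z_k$. Since $V_k\ge0$, summation gives $\mathbb EZ\le V$. We bound three sets of steps $k<K$.

*Bad steps.* These have $Lr_k>\varepsilon/2$, so there are at most $8LZ/\varepsilon^2$ of them. Each increases $\log\|s^k\|$ by at most $Lr_k/\varepsilon\le4LZ_k/\varepsilon^2$.

*Steps with $\|s^{k+1}\|<\|s^k\|/8$.* Let $F$ be their number. Good steps multiply the residual by at most $\frac32$, and $\|s^{K-1}\|>\varepsilon$. Therefore
$$(F-1)\log8\le K\log\tfrac32+\frac{4LZ}{\varepsilon^2}+\log\frac{\|s^0\|}\varepsilon,$$
which gives $F\le K/4+2LZ/\varepsilon^2+\|s^0\|/\varepsilon$.

*Remaining steps with $\gamma_{k+1}\ge\bar\gamma_{k+1}/2$.* These satisfy
$$\delta_k\ge\gamma_{k+1}\big(\tfrac23\|s^{k+1}\|\big)^2\ge r_k\varepsilon/288.$$
At most $O(LZ/\varepsilon^2)$ of them have $r_k\ge\frac\varepsilon{4L}$. The others precede the first bad step, so their radii are nondecreasing and at least $\gamma_0\varepsilon$. Each increases the radius by at least a constant times $\gamma_0\varepsilon$. The $i$th therefore has $Z_k\gtrsim i\gamma_0\varepsilon^2$, and there are $O\big(\sqrt{Z/(\gamma_0\varepsilon^2)}\big)$ of them.

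The three sets contain all steps with $\gamma_{k+1}\ge\bar\gamma_{k+1}/2$. The expected number of such steps is $\mathbb EK/2$, because the event $\{k<K\}$ is determined before $\gamma_{k+1}$ is drawn. By Jensen's inequality and $\|s^0\|\le\sqrt{V/\gamma_0}$,
$$\tfrac12\mathbb EK\le\tfrac14\mathbb EK+O\Big(\frac{LV}{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac V{\gamma_0}}\Big).$$
Rearranging and letting $\bar K\to\infty$ proves the theorem. ∎
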